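# THE WORST-CASE COST OF LABELING IN FEW STAGES FOR BEST LLM JUDGE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Human labels for comparing LLM judges are collected in stages, and the allocation can change only between stages. An oracle that knows the best judge and all accuracy gaps needs just one stage. We determine how many more labels a procedure without this knowledge needs. We consider $M$ judges with categorical predictions, a unique best judge, a hard cap on labels, and a stated error probability $\delta$. The benchmark is the budget at which the oracle's large-deviation criterion reaches $\log(M/\delta)$, using labeling probabilities at most one half. For $M\ge\max\{4,R^{2R}\}$ and $\delta\le 1/(64M)$, the optimal worst-case overhead of $R$ stages is $\Theta(M^{1/R}/R)$, with universal constants. In particular, the best pilot-based design has overhead of order $\sqrt M$. The upper bound comes from a polynomial-time procedure that works on every panel and has constant overhead with $\lfloor\log_2M\rfloor$ stages, however small the gaps are. We also analyze panels that reduce to classical best-arm identification. For fixed $R$ and $\delta\le e^{-M}$, their overhead is, up to logarithmic factors, $M,M^{1/2},M^{1/4},M^{1/7},M^{1/12},\ldots$, where each denominator is one less than a Fibonacci number. At this confidence, shared labels can increase the number of stages needed almost exponentially.

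## 1 INTRODUCTION

### 1.1 Motivation and contributions

Choosing an LLM judge requires human labels, and each label scores all candidate judges on one item. Anonymous (2026) uses this structure to derive Weighted Pairwise Discrepancies (WPD), an oracle allocation that maximizes a large-deviation criterion for the probability of correct selection (PCS). The oracle depends on the best judge and its accuracy gaps. That paper estimates both from a pilot and spends the remaining budget in a second stage.

The learned allocation is shown to converge to the oracle when the pilot is large enough to identify the best judge by itself. This leaves open whether the learned allocation reaches the oracle's PCS, since a misleading pilot may be far more likely than an error by the oracle. Further stages can correct the pilot, but each requires another request to annotators. We therefore ask how many labels are needed to match the oracle with a given number of stages.

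The difficulty is that shared labels create comparisons at many scales. One pair of judges may disagree on half of the items while another disagrees on a handful. Existing design-based methods resolve one scale of accuracy gaps per stage, so both their number of stages and their label overhead grow as the smallest gap shrinks. We show that this dependence can be avoided when the target PCS is specified. Our results use the benchmark of Section 3 and a hard cap on labels.

On the methodological side, we introduce Staged Variance Shares (SVS). It keeps a weight for each judge and scores an item by its share of the variance in comparisons among heavily weighted judges. A judge loses weight when it is beaten, and also when it remains tied with too many others. The second rule lets the procedure make progress without resolving every scale.

On the theoretical side, we prove a finite-sample guarantee for SVS on every panel and a lower bound for all procedures. For $M\ge\max\{4,R^{2R}\}$ and $\delta\le1/(64M)$, both have order $M^{1/R}/R$. With $\lfloor\log_2M\rfloor$ stages, SVS has constant overhead. If the oracle may label items with probability above one half, our upper bound grows by a factor of at most $2R+1$.

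On the structural side, we measure how shared labels change the problem. When the judges depart from a common prediction on disjoint blocks of equal size, selection is classical best-arm identification. For $\delta\le e^{-M}$ we find the exponent of $M$ for this case as well.

| Number of stages | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| General panels, up to constants | $M$ | $M^{1/2}$ | $M^{1/3}$ | $M^{1/4}$ | $M^{1/5}$ |
| Disjoint panels, up to logarithms | $M$ | $M^{1/2}$ | $M^{1/4}$ | $M^{1/7}$ | $M^{1/12}$ |

In this regime, $O(\log\log M)$ stages give overhead $O(\log M)$ on disjoint panels. General panels need $\Omega(\log M/\log\log M)$ stages for the same overhead.

### 1.2 Related literature

**Oracle allocations.** The large-deviation approach to selection goes back to Glynn & Juneja (2004). In general, no single procedure attains the oracle's exponent on all instances (Carpentier & Locatelli, 2016; Degenne, 2023; Goldberger, 2026). We instead fix a target error probability and require it only on instances where the oracle's criterion meets that target.

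**Experimental design with shared feedback.** The closest upper bounds are those of Chen et al. (2017), Fiez et al. (2019), and Katz-Samuels et al. (2021). The last of these uses $O(\log(1/\Delta))$ stages and $O(\log(1/\Delta)\{\rho^*\log(1/\delta)+\gamma^*\})$ labels. Here $\Delta$ is the smallest gap, $\rho^*$ is the oracle design value, and $\gamma^*=O(\rho^*\log M)$ is a Gaussian-width term. Our benchmark has order $\rho^*\log(M/\delta)$ when the bound on labeling probabilities is inactive. Against that benchmark, we remove the dependence on $\Delta$ from both the overhead and the number of stages, and we cover every smaller number of stages. We take both the budget and $\delta$ as inputs, and we do not obtain the refinement by $\gamma^*$.

**Limited adaptivity.** For independent arms, Agarwal et al. (2017) study stages against a benchmark based on the smallest gap. Tao et al. (2019) prove tradeoffs between rounds and speedup in collaborative identification. Jin et al. (2024) attain asymptotic optimality with a constant expected number of batches. We cap stages and labels on every run, so rare misleading stages must be paid for in advance.

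**Sources of the tools.** Our item scores are a form of sensitivity sampling (Langberg & Schulman, 2010). Bounding their sum by the number of points is familiar from coordinate sampling for nearest neighbors (Herold et al., 2025). The weight updates follow the multiplicative approach of Littlestone & Warmuth (1994). Changes of measure that vary across stages appear in Komiyama et al. (2022).

## 2 Problem Setup

In this section, we define labeling in stages. A *panel* consists of the known predictions $g_{ij}$ of $M\ge2$ judges on $N$ items. Predictions and human labels $Y_i$ take values in a finite set. The human labels are fixed and are observed only on request.

Let $I_{ij}=\mathbf 1\{g_{ij}=Y_i\}$ and $\mu_j=N^{-1}\sum_iI_{ij}$. We assume that $b=\arg\max_j\mu_j$ is unique, and write

$$\Gamma_{jk}=N(\mu_j-\mu_k),\qquad D_{jk}=\{i:g_{ij}\ne g_{ik}\}.$$

Since $D_{jk}\subseteq D_{ju}\cup D_{uk}$, any sum of nonnegative item weights over $D_{jk}$ satisfies the triangle inequality.

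An *$R$-stage procedure* requests $R$ sets of labels in turn and then selects a judge $\widehat b$. Each set may depend on the panel, on earlier labels, and on internal randomness. The procedure has *cap* $n$ if it never requests more than $n$ labels in total. Its PCS is $\Pr(\widehat b=b)$.

## 3 Oracle Budget and Labeling Overhead

In this section, we define the benchmark. For labeling probabilities $\pi\in(0,1]^N$, let

$$V_\pi(j,k)=\sum_{i\in D_{jk}}(\pi_i^{-1}-1),\qquad G(\pi)=\min_{c\ne b}\frac{\Gamma_{bc}^2}{2V_\pi(b,c)},$$

where a zero denominator gives $+\infty$. For binary labels, $G$ is the WPD criterion. For categorical labels, it is the conservative version of that criterion. Fix $\delta\in(0,1)$ and put

$$\Lambda=\log(M/\delta).$$

This is the level at which Gaussian tails and a union bound would give error probability $\delta$.

**Definition 1 (Feasible labels).** The vector $Y$ is *$B$-feasible* if some $\pi\in(0,1/2]^N$ satisfies $\sum_i\pi_i\le B$ and $G(\pi)\ge\Lambda$.

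The design $\pi$ may depend on $Y$. Cauchy–Schwarz gives $V_\pi(b,c)\ge|D_{bc}|^2/(2B)$, so feasibility requires $B\ge\Lambda$. WPD also imposes a floor $\varepsilon<B/N$ on the probabilities, which at most doubles the budget.

**Definition 2 (Overhead).** Let $A_R(M,\delta)$ be the infimum of all $A$ with the following property. For every panel of $M$ judges and every $B\ge\Lambda$, some $R$-stage procedure with cap $AB$ has PCS at least $1-\delta$ on every $B$-feasible $Y$.

The procedure receives $B$ and $\delta$. This requires no knowledge of $Y$: a user with $n$ labels sets $B=n/A$.

A *disjoint panel* has labels $\pm1$ and $M$ blocks of equal size. Judge $j$ predicts $+1$ on block $j$ and $-1$ elsewhere. The best judge is then the block with the largest mean label, as in classical best-arm identification. We write $A_R^{\rm dis}(M,\delta)$ for the overhead restricted to these panels.

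## 4 Multi-Stage Labeling and Selection

In this section, we define the item scores and then use them to build SVS.

### 4.1 Item scores from variance shares

A design $x\in(0,\infty)^N$ gives each item a sampling rate. Items with $x_i\ge1$ are labeled with certainty. Define

$$v_i(x)=\frac{\mathbf 1\{x_i<1\}}{x_i},\qquad d_x(j,k)=\sum_{i\in D_{jk}}v_i(x),\qquad \sigma_i(j,k;x)=\frac{v_i(x)\mathbf 1\{i\in D_{jk}\}}{d_x(j,k)},$$

with $0/0=0$. Thus $d_x$ bounds the variance of a comparison, and $\sigma_i$ is item $i$'s share of it.

For $q\in[0,1]^M$, write $q(S)=\sum_{j\in S}q_j$ and call it the mass of $S$. For nonnegative $f$, define

$$\operatorname{Top}_q(f)=\max\Big\{\sum_j\alpha_jf_j:\ 0\le\alpha_j\le q_j,\ \sum_j\alpha_j\le1\Big\}.$$

This integrates $f$ over its largest unit of mass and can be computed by sorting. The score of item $i$ is

$$\phi_i(q;x)=\operatorname{Top}_q\Big(j\mapsto\operatorname{Top}_q\big(k\mapsto\sigma_i(j,k;x)\big)\Big).\tag{1}$$

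It lies in $[0,1]$ and is nondecreasing in $q$. The maximization prepares the design for any group of judges with enough mass, before we know which group will be tied.

### 4.2 The procedure

Fix $1\le R\le\log_2M$ and set

$$F=2^{13}M^{1/R},\qquad L=\lfloor\log_2F\rfloor,\qquad \tau=\frac{2^{16}B}{R^2},\qquad z_0=\frac B{RN}.$$

For levels $l=0,\ldots,L$, let $m_l=(l+1)^4$ and $\lambda_l=20(l+1)\Lambda/R$. Let $T=\lceil\tau m_L/z_0\rceil$ and $h=\tau/T$.

Start with judge weights $w_j=1$ and a retained design $z_i=z_0$. Each stage has four steps.

**Step 1: Design.** Let $W=\sum_jw_j-\max_jw_j$, and define

$$q^l_j=\min\{1,\ 2^{-l}Fw_j/W\},\qquad l=0,\ldots,L+1.$$

Starting from $x^0=z$, compute

$$x^{t+1}=x^t+h\sum_{l=0}^Lm_l\,\phi(q^l;x^t),\qquad t=0,\ldots,T-1.\tag{2}$$

These iterations request no labels. Write $x=x^T$, $d_t=d_{x^t}$, and $d=d_T$. Then $d\le d_t$ for every $t$.

**Step 2: Labeling and comparison.** Label every item with $x_i\ge1$. Let $X=\sum_{i:x_i<1}x_i$. Draw $\lceil X\rceil$ of the other items independently, with probabilities $x_i/X$, and label them. Item $i$ is drawn $\widetilde x_i=\lceil X\rceil x_i/X\ge x_i$ times in expectation. For each level, set

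$$\widehat\Gamma^l_{jk}=\sum_{i:x_i\ge1}(I_{ij}-I_{ik})+\sum_{\text{draws }i}\frac{I_{ij}-I_{ik}}{\widetilde x_i}\,\mathbf 1\Big\{v_i(x)\le\sqrt{d(j,k)/\lambda_l}\Big\}.\tag{3}$$

Judge $j$ *beats* $k$ at level $l$ if $\widehat\Gamma^l_{jk}>3\sqrt{\lambda_ld(j,k)}$.

**Step 3: Screening.** Let $P_{L+1}$ contain all judges. For $l=L,\ldots,0$, construct $P_l\subseteq P_{l+1}$ using the comparisons at level $l$.

For $u\in P_{l+1}$, let $H_u$ contain the members of $P_{l+1}$ that $u$ does not beat, including $u$. For $j\in H_u$ and $0\le t<T$, let

$$K_{u,j,t}=\{k\in H_u\setminus\{j\}:d_t(j,k)\ge d_t(u,j)\}.$$

Call $u$ *surrounded* at iteration $t$ if

$$q^l\big(\{j\in H_u:q^l(K_{u,j,t})\ge1\}\big)\ge1.\tag{4}$$

Keep $u$ in $P_l$ if both of the following hold:

1. The members of $P_{l+1}$ that beat $u$ have $q^l$-mass below $1/4$.
2. Judge $u$ is surrounded in at most $T/2$ iterations.

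**Step 4: Update.** Let $y_j=\min\{l:j\in P_l\}$ and set

$$w_j\leftarrow4^{-y_j}w_j,\qquad z\leftarrow z+h\sum_{t=0}^{T-1}\sum_{l=0}^Lm_l\,\phi(q^l\mathbf 1_{P_{l+1}};x^t).\tag{5}$$

**Selection.** After $R$ stages, select a judge of largest weight.

If the best judge is surrounded, the oracle must also compare the surrounding judges precisely. Part of its budget is then committed to items that (2) has just emphasized. The retained design keeps these rates, so the same part of the oracle's budget cannot be counted twice. This limits how often the best judge is penalized.

## 5 Theoretical Investigation

In this section, we analyze SVS, give a matching lower bound, and compare general panels with disjoint ones. Throughout, $c$ and $C$ in bounds denote positive universal constants. The upper bound uses a condition slightly weaker than feasibility.

**Assumption 1 (Oracle budget).** There is $\pi^*\in(0,1]^N$ such that $G(\pi^*)\ge\Lambda$ and

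$$\sum_i\pi_i^*+R\,\big|\{i:\pi_i^*>1/2\}\big|\le B.$$

Every $B$-feasible $Y$ satisfies this assumption. An unrestricted oracle that reaches $\Lambda$ with budget $B_0$ satisfies it with $B=(2R+1)B_0$. We first show that the total score depends only on the mass of the judges.

**Lemma 5.1 (Total score).** *For every panel, design $x$, and $q\in[0,1]^M$, we have $\sum_i\phi_i(q;x)\le6\sum_jq_j$.*

This bound holds at all scales of disagreement, which is why no gap appears in the next theorem.

**Theorem 5.2 (Guarantee on every panel).** *Let $1\le R\le\log_2M$, $\delta\in(0,1)$, and $B\ge\Lambda$. SVS uses $R$ stages, a number of arithmetic operations polynomial in $N$ and $M$, and never more than*

$$C\left\{\frac{M^{1/R}}R+\Big(\frac{\log_2M}R\Big)^5\right\}B\tag{6}$$

*labels. Under Assumption 1, its PCS is at least $1-\delta$.*

The first term cannot be improved, even for binary labels and arbitrarily small $\delta$.

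**Theorem 5.3 (Lower bound).** *If $M\ge2^{R+1}$ and $\delta\le1/(64M)$, then $A_R(M,\delta)\ge cM^{1/R}/R$.*

The proof also covers Bernoulli designs whose labeling probabilities, summed over all stages, respect the cap along every history. Two-stage WPD is such a design.

**Corollary 5.4 (Optimal overhead).** *Let $\delta\le1/(64M)$. If $M\ge\max\{4,R^{2R}\}$, then*

$$c\,\frac{M^{1/R}}R\le A_R(M,\delta)\le C\,\frac{M^{1/R}}R.$$

*Moreover, $\lfloor\log_2M\rfloor$ stages give constant overhead, while overhead $O(\log M)$ requires $\Omega(\log M/\log\log M)$ stages.*

Indeed, $M\ge R^{2R}$ gives $M^{1/R}/R\ge M^{1/(2R)}$, which dominates the second term of (6) up to a constant. The other claims follow by substitution.

Disjoint panels behave differently at high confidence. Let $\psi_0=0$, $\psi_1=1$, and $\psi_R=1+\psi_{R-1}+\psi_{R-2}$, so that $\psi_R+1$ is a Fibonacci number.

**Theorem 5.5 (Disjoint panels).** *Let $M\ge8$ and $\delta\le e^{-M}$. If $M\ge2^{\psi_R}$, then*

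$$\frac c{R^3}M^{1/\psi_R}\le A_R^{\rm dis}(M,\delta)\le CM^{1/\psi_R}(1+\log_2M)^{R-1}.$$

*In addition, $O(\log\log M)$ stages give overhead $O(\log M)$ on disjoint panels.*

On a disjoint panel, misleading a procedure about many judges requires many independent deviations. With shared labels, one deviation can conceal an advantage common to a large group. This accounts for the different exponents from three stages onward.

These results concern orders of growth. The constants in SVS are large and have not been tuned for practical use. For constant overhead, our bounds on the number of stages differ by a factor of $\log\log M$. We do not treat numerical scores.

## AI USE STATEMENT

An AI model derived these results and wrote the manuscript. The proofs have not been formally verified, and no experiments were run.

## A PROOFS

We prove the results of Section 5 in order. In the upper bounds, $Y$ is fixed and probabilities refer to the sampling.

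### A.1 Proof of Lemma 5.1

*Proof.* Let $S$ be a set of judges, and take a minimum spanning tree of $S$ under $d_x$. Suppose $\sigma_i(j,k;x)>0$ for some $j,k\in S$. Every edge on the tree path from $j$ to $k$ has length at most $d_x(j,k)$. Some edge $e$ on this path joins judges who disagree on item $i$, so $\sigma_i(j,k;x)\le\sigma_i(e;x)$. The shares of each edge sum to at most one. Hence

$$\sum_i\max_{j,k\in S}\sigma_i(j,k;x)\le|S|,\tag{7}$$

where an empty maximum is zero.

Now let $S$ include each judge $j$ independently with probability $q_j$. For nonnegative $f$,

$$\mathbb E\max_{j\in S}f_j\ge\int_0^\infty\big(1-e^{-q(\{f>s\})}\big)\,ds\ge(1-e^{-1})\int_0^\infty\min\{1,q(\{f>s\})\}\,ds.$$

The last integral equals $\operatorname{Top}_q(f)$. Apply this inequality twice in (1), with an independent copy $S'$. A maximum of expectations is at most the expected maximum, so

$$\phi_i(q;x)\le(1-e^{-1})^{-2}\,\mathbb E\max_{j,k\in S\cup S'}\sigma_i(j,k;x).$$

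Sum over $i$ and use (7). The result follows because $2(1-e^{-1})^{-2}<6$. □

### A.2 Proof of Theorem 5.2

#### A.2.1 Deterministic properties

The statements in this subsection hold for all observed labels.

**Size of the screened sets.** We claim that, for $0\le l\le L+1$,

$$q^l(P_l)\le12,\qquad\text{and at most one }j\in P_l\text{ has }q_j^l=1.\tag{8}$$

For $l=L+1$, the judges other than a heaviest one have total mass at most $F/2^{L+1}<1$, which proves (8).

Fix $l\le L$ and write $q=q^l$. Suppose distinct $u,k\in P_l$ have $q_u=q_k=1$. By the first screening condition, neither beats the other. Then $k\in K_{u,u,t}$ for all $t$, so $u$ is always surrounded. This contradicts $u\in P_l$.

Next, fix $t$ and let $U$ contain the members of $P_l$ that are not surrounded at $t$. Suppose $q(U)\ge6$. The first screening condition gives

$$\sum_{u\in U}q_u\,q(\{k\in U:u\text{ beats }k\})\le q(U)/4.$$

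Let $U'$ contain the members of $U$ that beat mass at most one within $U$. Markov's inequality gives $q(U')\ge3q(U)/4\ge4$.

For $j\in U'$, let $\rho_j$ be the least radius for which $\{k\in U':d_t(j,k)\le\rho_j\}$ has mass at least two. Choose $u\in U'$ with the smallest radius. The set

$$J=\{j\in U'\cap H_u:d_t(u,j)\le\rho_u\}$$

has mass at least one.

For $j\in J$, the set $\{j\}\cup\{k\in U':d_t(j,k)<\rho_u\}$ has mass at most two. This follows from $\rho_u\le\rho_j$ when $\rho_u>0$, and from $q_j\le1$ otherwise. Remove this set from $U'$, together with the judges beaten by $u$. Mass at least one remains, and it lies in $K_{u,j,t}$. Thus $u$ is surrounded, a contradiction.

Hence $q(U)<6$ for every $t$. Each member of $P_l$ belongs to $U$ in at least half of the iterations, so averaging over $t$ proves (8).

**Decrease of a potential.** Let $\Phi=W\max_jw_j$. Let $j$ be a heaviest judge after an update. In terms of the old weights, the new potential is

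$$\Phi'=\sum_{k\ne j}w_jw_k4^{-y_j-y_k}.$$

Fix $k\ne j$ and put $l=\max\{y_j,y_k\}$. Both judges belong to $P_l$, so (8) gives $\min\{w_j,w_k\}<2^lW/F$. It follows that $\min\{w_j,w_k\}\le2^lq_k^lW/F$ and $w_jw_k\le2^lq_k^l\Phi/F$. Therefore

$$\Phi'\le\frac\Phi F\sum_{l=0}^{L+1}2^{-l}q^l(P_l)\le\frac{24}F\,\Phi.$$

Initially $\Phi=M-1$, so after $R$ stages $\Phi<256^{-R}$.

Let $y_{b,r}$ be the penalty of the best judge in stage $r$. If $\widehat b\ne b$, the final potential is at least $w_b^2=16^{-\sum_ry_{b,r}}$. Consequently,

$$\sum_{r=1}^Ry_{b,r}\le2R\quad\Longrightarrow\quad\widehat b=b.\tag{9}$$

**Labels and computation.** For $l\le L$, the total $q^l$-mass is at most $1+F2^{-l}\le2F2^{-l}$. By Lemma 5.1, the iterations (2) add at most

$$12\tau F\sum_{l\ge0}(l+1)^42^{-l}=3600\,\tau F$$

to the sum of the rates.

By (8), $q^l(P_{l+1})\le2q^{l+1}(P_{l+1})\le24$. Each update (5) therefore adds at most $144\tau(L+1)^5$ to $\sum_iz_i$. A stage requests at most $1+\sum_ix_i$ labels, so the total is at most

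$$R+B+3600R\tau F+144R^2\tau(L+1)^5.$$

Since $R\le2B$ and $L+1\le15(\log_2M)/R$, this proves (6). Finally, $T=O(N(L+1)^4)$, and each score or screening decision uses polynomially many arithmetic operations and comparisons.

#### A.2.2 Penalties of the best judge

We divide the penalties in (9) according to whether they are caused by sampling error.

**Sampling error.** Condition on the earlier stages. Call $k$ *accurate* at level $l$ if

$$|\widehat\Gamma^l_{bk}-\Gamma_{bk}|\le3\sqrt{\lambda_ld(b,k)}.$$

If $d(b,k)=0$, the estimate is exact. In particular, $b$ is accurate.

Otherwise, abbreviate $d=d(b,k)$ and put $s=\sqrt{\lambda_l/d}$. The truncation in (3) omits at most $sd=\sqrt{\lambda_ld}$ items of $D_{bk}$, which bounds the bias. Each draw contributes a variable $\xi$ with $|s\xi|\le1$, and the second moments sum to at most $d$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

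$$\Pr\Big(\Big|\sum(\xi-\mathbb E\xi)\Big|>2\sqrt{\lambda_ld}\Big)\le2e^{-2s\sqrt{\lambda_ld}+s^2d}=2e^{-\lambda_l}.$$

Thus each judge is inaccurate with probability at most $2e^{-\lambda_l}$.

Call level $l$ *noisy* if the inaccurate judges have $q^l$-mass at least $1/4$. The total mass is at most $2F$, so this has probability at most $16Fe^{-\lambda_l}$. Let $\nu_r$ be one plus the highest noisy level in stage $r$, or zero if there is none.

Since $e^{\Lambda/R}\ge M^{1/R}\ge2$, we have $e^{19\Lambda/R}\ge32F$. Hence

$$\mathbb E\big[e^{\nu_r\Lambda/R}\mid\text{earlier stages}\big]\le1+16F\sum_{l\ge0}(32F)^{-(l+1)}\le2.$$

Markov's inequality and $2^R\le M$ give

$$\Pr\Big(\sum_r\nu_r>R\Big)\le2^Re^{-\Lambda}\le\delta.\tag{10}$$

**Comparisons that the oracle must resolve.** Fix $l\le L$. Let $\mathcal R_l$ contain the stages in which $y_{b,r}=l+1$ and level $l$ is not noisy. In such a stage, $b\in P_{l+1}\setminus P_l$. No accurate judge beats $b$, so $b$ passes the first screening condition. It is therefore surrounded in more than $T/2$ iterations.

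Fix one such iteration $t$. By (4), there is a probability vector $\alpha\le q^l$ on $H_b$ such that each $j$ in its support has a probability vector $\beta_{j\cdot}\le q^l$ on $K_{b,j,t}$. Keep only the pairs $(j,k)$ in which both judges are accurate. These pairs have total $\alpha_j\beta_{jk}$-mass at least $(3/4)^2\ge1/2$.

An accurate $k\in H_b$ satisfies $\Gamma_{bk}\le6\sqrt{\lambda_ld_t(b,k)}$. Assumption 1 then gives

$$V_{\pi^*}(b,k)\le\frac{\Gamma_{bk}^2}{2\Lambda}\le\frac{18\lambda_l}\Lambda\,d_t(b,k).$$

For a kept pair, $d_t(b,j)\le d_t(j,k)$, and hence $d_t(b,k)\le2d_t(j,k)$. The triangle inequality yields

$$V_{\pi^*}(j,k)\le\kappa\,d_t(j,k),\qquad\kappa=1080(l+1)/R.\tag{11}$$

Also $d_t(j,k)>0$. Otherwise $\Gamma_{bj}=\Gamma_{bk}=0$, which is impossible because $j\ne k$ and $b$ is unique.

**Charging the oracle's budget.** Assign item $i$ the charge

$$\chi_i=hm_l\sum_{\text{kept }(j,k)}\alpha_j\beta_{jk}\,\sigma_i(j,k;x^t).$$

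By (1) and (11),

$$\chi_i\le hm_l\,\phi_i(q^l\mathbf 1_{P_{l+1}};x^t)\le z_0,\qquad\sum_i\chi_i\ge\frac{hm_l}2,\tag{12}$$

$$\sum_i\chi_i\,x_i^t\Big(\frac1{\pi_i^*}-1\Big)\le\kappa\sum_i\chi_i.\tag{13}$$

Let $Q$ be the total charge over all items and all such iterations in the stages of $\mathcal R_l$. Then $Q\ge|\mathcal R_l|\,m_l\tau/4$.

Set $\zeta_i=4\kappa\pi_i^*$ if $\pi_i^*\le1/2$, and $\zeta_i=1$ otherwise. Call a charge *early* if it is made while $x_i^t\le\zeta_i$. A positive charge requires $x_i^t<1$. If it is not early, then $\pi_i^*\le1/2$ and $x_i^t(1/\pi_i^*-1)>2\kappa$. By (13), the early charges total at least $Q/2$.

By (12), every charge is covered by an increment of the rate in (2), and by an increment of the retained design in (5). Thus $x_i^t$ is at least $z_0$ plus all previous charges to item $i$, including those from earlier stages. Before the last early charge to $i$, its charges therefore sum to at most $\zeta_i-z_0$. That last charge is at most $z_0$. Summing over items and using Assumption 1,

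$$\frac Q2\le\sum_i\zeta_i\le\frac{4320(l+1)B}R.$$

The two bounds on $Q$ give $|\mathcal R_l|\le34560\cdot2^{-16}R/(l+1)^3$. Hence

$$\sum_{l=0}^L(l+1)|\mathcal R_l|\le0.53R\sum_{l\ge0}(l+1)^{-2}\le R.\tag{14}$$

**Conclusion.** If $y_{b,r}=l+1\ge1$, then either $r\in\mathcal R_l$ or $y_{b,r}\le\nu_r$. By (10) and (14), $\sum_ry_{b,r}\le2R$ with probability at least $1-\delta$. Equation (9) completes the proof. □

### A.3 Proof of Theorem 5.3

#### A.3.1 A change of measure across stages

Partition the items into blocks and use labels $\pm1$. Let $\omega$ be a random variable with finitely many values. It determines a judge $b(\omega)$ and block means $\theta_v(\omega)\in[0,1/2]$. Under $\mathbb P$, draw $\omega$ and then draw all labels independently with these means.

Let $\mathcal G_0\subseteq\cdots\subseteq\mathcal G_R$ be $\sigma$-fields generated by functions of $\omega$. For each block $v$, let $\theta_v^{(r)}\in[0,1/2]$ be $\mathcal G_r$-measurable.

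**Lemma A.1.** *Let $\delta\le1/(64M)$, and suppose that:*

1. *With $\mathbb P$-probability at least $1-\delta$, the labels are $B$-feasible with best judge $b(\omega)$.*
2. *For every judge $j$, $\mathbb P(b(\omega)=j\mid\mathcal G_R)\le1/2$.*
3. *For every block $v$ and $1\le r\le R$, $\mathbb E[(\theta_v-\theta_v^{(r)})^2\mid\mathcal G_{r-1}]\le\eta$.*

*Then any $R$-stage procedure with PCS at least $1-\delta$ on all $B$-feasible labels has cap $n\ge3\Lambda/(16\eta)$.*

*Proof.* Define another law $\mathbb Q$ for $\omega$ and the transcript. Draw $\omega$ as before, but give a label first requested from block $v$ in stage $r$ the mean $\theta_v^{(r)}$. Let $n_{rv}$ count these labels.

Under $\mathbb Q$, the variable $n_{rv}$ is conditionally independent of $\omega$ given $\mathcal G_{r-1}$. The divergence of a sign with mean $\theta'$ from a sign with mean $\theta$ is at most $(\theta-\theta')^2/(1-\theta^2)$. The chain rule and condition 3 give

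$$\mathrm{KL}(\mathbb Q\Vert\mathbb P)\le\frac43\sum_{r,v}\mathbb E_{\mathbb Q}\big[n_{rv}(\theta_v-\theta_v^{(r)})^2\big]\le\frac{4\eta}3\,\mathbb E_{\mathbb Q}\sum_{r,v}n_{rv}\le\frac{4\eta n}3.$$

Under $\mathbb Q$, the output is conditionally independent of $\omega$ given $\mathcal G_R$. Thus $\mathbb Q(\widehat b\ne b(\omega))\ge1/2$. Condition 1 gives $\mathbb P(\widehat b\ne b(\omega))\le2\delta$. By data processing,

$$\mathrm{KL}(\mathbb Q\Vert\mathbb P)\ge\frac12\log\frac1{2\delta}-\log2=\frac12\log\frac1{8\delta}\ge\frac\Lambda4.$$

Combining the two bounds proves the lemma. □

The cap enters only through the expected number of labels under $\mathbb Q$. This justifies the remark about Bernoulli designs after Theorem 5.3.

#### A.3.2 A tree panel

**Construction.** Let $p=\lfloor(\log_2M-1)/R\rfloor\ge1$, so that $2^p\ge M^{1/R}/4$. Take a complete binary tree of height $H=pR+1$. Each node at depth $s\ge1$ has a block of $N_s=4^{H-s}N_H$ items.

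Each leaf is a judge. It predicts $+1$ on the blocks along its path from the root and $-1$ elsewhere. The remaining $M-2^H$ judges always predict $-1$.

Let $\omega=b(\omega)$ be a uniform leaf. Put $o(s)=(s-1)\bmod p$ and

$$\vartheta_s^2=\gamma\,2^{o(s)/2},\qquad\gamma=480R\Lambda/B.$$

Take $B$ large enough that every $\vartheta_s\le1/2$. The block at depth $s$ on the path to $\omega$ has mean $\vartheta_s$. All other blocks have mean zero.

Let $\mathcal G_r$ reveal the path through depth $rp$. Let $\theta^{(r)}$ agree with $\theta$ through that depth and vanish below it.

**Hidden information.** Two leaves remain equally likely given $\mathcal G_R$, which gives condition 2.

Consider a node at depth $s>rp$. Given $\mathcal G_{r-1}$, it lies on the path with probability at most $2^{-(s-(r-1)p)}\le2^{-p-o(s)}$. Condition 3 therefore holds with $\eta=\gamma2^{-p}$.

**Feasibility.** We define an oracle design as a sum of $H$ components. Put $k_u=24\Lambda/\vartheta_u^2$. Component $u$ covers the subtree below the depth-$(u-1)$ ancestor of $\omega$. It spreads $4^{-(s-u)}k_u$ expected labels uniformly over each block at depth $s\ge u$ in this subtree. Its cost is at most $4k_u$, so the total cost is at most

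$$\frac{96\Lambda}\gamma\sum_{u=1}^H2^{-o(u)/2}\le\frac{96\Lambda}\gamma\cdot5R=B.$$

All probabilities lie in $(0,1/2]$ when $N_H$ is large.

Suppose the path of a rival $j$ first differs from that of $\omega$ at depth $u$. For an always-negative judge, take $u=1$. The set $D_{\omega j}$ contains at most two blocks at each depth $s\ge u$, all covered by component $u$. Hence

$$V_\pi(\omega,j)\le\sum_{s\ge u}\frac{2N_s^2\,4^{s-u}}{k_u}\le\frac{3N_u^2}{k_u}.$$

Given $\omega$, the mean of $\Gamma_{\omega j}$ is at least $N_u\vartheta_u$. As $N_H\to\infty$, all block averages converge in probability to their means. For large $N_H$, with probability at least $1-\delta$, every rival therefore satisfies $\Gamma_{\omega j}\ge N_u\vartheta_u/2$. On this event, $\omega$ is the unique best judge and

$$G(\pi)\ge\min_u\frac{k_u\vartheta_u^2}{24}=\Lambda.$$

This is condition 1. Lemma A.1 now gives $n\ge2^pB/(2560R)\ge M^{1/R}B/(10240R)$. □

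### A.4 Proof of Theorem 5.5

#### A.4.1 Lower bound

Let $a=\lfloor M^{1/\psi_R}/2\rfloor\ge M^{1/\psi_R}/4$. Define

$$s_{R+1}=1,\qquad s_R=2,\qquad s_{r-1}=a\,s_rs_{r+1}\quad(r=R,\ldots,1).$$

The first two terms produced are $2a$ and $4a^2$, and induction gives $s_{R-k}\le(2a)^{\psi_k}$ for $k\ge1$. Thus $s_0\le M$, and we increase $s_0$ to $M$.

Let $S_0$ contain all judges, and let $S_r$ be a uniform subset of $S_{r-1}$ of size $s_r$. The single member of $S_{R+1}$ is $b(\omega)$. Let $\mathcal G_r$ reveal $S_0,\ldots,S_r$. Define

$$\gamma=\frac{16(R+1)\Lambda}B,\qquad\vartheta_r^2=\gamma s_{r-1},\qquad\theta_j^{(r)}=\sum_{u=1}^r\vartheta_u\mathbf 1\{j\in S_u\},\qquad\theta=\theta^{(R+1)}.$$

Take $B$ large enough that all means are at most $1/2$.

Condition 2 of Lemma A.1 holds because $s_R=2$. By Cauchy–Schwarz,

$$\mathbb E\big[(\theta_j-\theta_j^{(r)})^2\mid\mathcal G_{r-1}\big]\le R\gamma\sum_{u=r+1}^{R+1}\frac{s_{u-1}s_u}{s_{r-1}}\le\frac{R^2\gamma}a,$$

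which gives condition 3.

For condition 1, give each block in $S_{r-1}\setminus S_r$ an expected sample size of $16\Lambda/\vartheta_r^2$. Give the block of $b(\omega)$ the largest of these sizes, $16\Lambda/\vartheta_{R+1}^2$. The total is at most $16(R+1)\Lambda/\gamma=B$.

Let $N_0$ be the block size. For large $N_0$, all labeling probabilities are at most $1/2$. Also, with probability at least $1-\delta$, every rival $j\in S_{r-1}\setminus S_r$ satisfies

$$\Gamma_{bj}\ge\frac{N_0\vartheta_r}2,\qquad V_\pi(b,j)\le\frac{N_0^2\vartheta_r^2}{8\Lambda}.$$

Hence $G(\pi)\ge\Lambda$. Lemma A.1 gives $n\ge3aB/\{256R^2(R+1)\}$, as required.

#### A.4.2 Upper bound

**Procedure.** Put $a=M^{1/\psi_R}$. We maintain a partition of the judges into classes. Each class has a *capacity* at least as large as its size. Initially there is one class, of capacity $M$.

In each of the first $R-1$ stages, every judge in a class of capacity $s$ receives $\lceil384aB/s\rceil$ independent uniform draws from its block. Rank each class by the sample means from this stage. For each $t\ge0$, the judges with ranks $2^t,\ldots,2^{t+1}-1$ form a new class of capacity $2^t$.

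In stage $R$, keep only the classes of capacity at most $a$. Give each remaining judge $\lceil384B\rceil$ draws, and select the largest sample mean.

Stage $r$ has at most $(1+\log_2M)^{r-1}$ classes. Before rounding, each costs at most $384aB$ labels. Rounding adds at most $M\le\Lambda\le B$ labels per stage. This proves the stated cap.

**Gaps and errors.** Measure block means in units of $\sqrt{\Lambda/B}$, and let $\Delta_j$ be the gap between blocks $b$ and $j$. If a feasible design spends $B_j$ labels on block $j$, then $V_\pi(b,j)\ge N_0^2/(2B_j)$. Thus $G(\pi)\ge\Lambda$ implies $B_j\ge B/\Delta_j^2$, and $\sum_{j\ne b}\Delta_j^{-2}\le1$. In particular,

$$|\{j\ne b:\Delta_j^2\le t\}|\le t\qquad\text{for all }t>0.\tag{15}$$

The mean of $m$ independent signs is sub-Gaussian with variance proxy $1/m$. Its error $\xi$, in the original units, satisfies $\mathbb Ee^{m\xi^2/4}\le\sqrt2$. For at most $M$ independent such errors,

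$$\Pr\Big(m\sum_j\xi_j^2>12\Lambda\Big)\le2^{M/2}e^{-3\Lambda}\le\delta/M.$$

Apply this bound, conditionally on the past, to the class of $b$ in each stage $r<R$ and to all finalists in stage $R$. Let $s_r$ be the capacity of the class of $b$ after stage $r$, with $s_0=M$. There are at most $M$ stages. Hence, with probability at least $1-\delta$, the rescaled errors satisfy

$$\sum_j\xi_j^2\le\frac{s_{r-1}}{32a}\quad\text{in each stage }r<R,\qquad\sum_j\xi_j^2\le\frac1{32}\quad\text{in stage }R.\tag{16}$$

We work on this event.

**Progress in one stage.** A rival ranked above $b$ in stage $r<R$ satisfies $\Delta_j\le\xi_j-\xi_b$, so

$$\Delta_j^2\le\frac{s_{r-1}}{16a}.\tag{17}$$

There are at least $s_r-1$ such rivals. By (15),

$$s_r\ge2\quad\Longrightarrow\quad s_{r-1}\ge8a\,s_r.\tag{18}$$

**Progress in two stages.** Suppose $1\le r\le R-2$ and $s_{r+1}\ge2$. Let $J$ contain the top $s_{r+1}$ judges in the class of $b$ during stage $r+1$. By (17), their gaps are at most $\sqrt{s_r}/4$.

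In stage $r$, a set of $s_r-1$ rivals was ranked above this entire class. By (15), at least $s_r-1-s_r/4\ge s_r/4$ of them have gaps above $\sqrt{s_r}/2$. By (18), $|J|\le s_r/8$. We can therefore match each $j\in J$ with a distinct such rival $k$.

The errors of a matched pair in stage $r$ satisfy $\xi_k-\xi_j\ge\sqrt{s_r}/4$, so $\xi_j^2+\xi_k^2\ge s_r/32$. Summing over the pairs and using (16) gives

$$s_{r-1}\ge a\,s_rs_{r+1}.\tag{19}$$

**Selection.** If $R=1$, every judge is a finalist. Otherwise, suppose $s_{R-1}>a$. Then (18) gives $s_{R-2}>a^2$, and (19) gives $s_{R-k}>a^{\psi_k}$ for all $k\le R$ by induction. This contradicts $s_0=M=a^{\psi_R}$, so $b$ is a finalist.

Every rival has gap at least one by (15). By (16), the errors in the last stage change any comparison by at most $1/4$. Hence $b$ is selected.

**Logarithmic overhead.** Starting from $m$ candidates that include $b$, run two ranking stages with $a=1$. Equations (18) and (19) show that the class of $b$ then has capacity at most $\sqrt m$. Keep only such classes. At most $2\sqrt m\,(1+\log_2m)$ candidates remain, and the two stages cost $O(B\log m)$ labels.

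The number remaining is at most $m^{2/3}$ whenever $m$ exceeds a universal constant. Repeat until $m$ is below that constant, and then run the final stage. This takes $O(\log\log M)$ stages, and at most $M$, so the same union bound applies. The values of $\log m$ decrease geometrically, so the total number of labels is $O(B\log M)$. □
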